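\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\smin}{\operatorname{smin}}
\newcommand{\Next}{\operatorname{Next}}
\newcommand{\Ver}{\operatorname{Ver}}

\title{On the complexity of the solution of the vertical tensor complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how hard it is to find the solution of a vertical tensor complementarity problem that is uniquely solvable for all constant terms. Firstly, we attach a condition number to the interior of the class of strong $VP$ tensor sets. Secondly, we encode any verifiable line of exponential length in an explicit cubic map whose Jacobian is nonsingular everywhere, including at infinity. Finally, we prove that the vertical problem, with the condition number given in binary, is PromiseUEOPL-complete for every even order $m\ge4$, and that the ordinary tensor complementarity problem with the GUS-property is PromiseUEOPL-hard for every order $m\ge4$. This proves, for these orders, the tensor analogue of the promise form of the conjecture of Fearnley, Gordon, Mehta and Savani on $P$-matrices. Under known cryptographic assumptions, neither problem has a polynomial-time algorithm.
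\end{abstract}

\section{Introduction}

A central theme of complementarity theory is to find classes of problems that have exactly one solution for every constant term, and then to compute that solution; see \cite{CPS,FP}. For the linear complementarity problem this class consists of the $P$-matrices, and the complexity of the corresponding problem, the P-LCP, is a long-standing question.

The tensor complementarity problem TCP$(\A,q)$ of Song and Qi \cite{SQ} asks for $x\in R^n$ with
\[
x\ge0,\qquad q+\A x^{m-1}\ge0,\qquad x^T(q+\A x^{m-1})=0 .
\]
The tensor $\A$ has the GUS-property if there is exactly one solution for every $q$. Bai, Huang and Wang \cite{BHW} proved this property for strong $P$-tensors, and related criteria appear in \cite{GLQX,YSP,SV}. Li and Wu \cite{LW} introduced the vertical problem VTCP$(\tilde\A,\tilde q)$, where $\tilde\A=\{\A_1,\A_2\}$ and $\tilde q=\{q_1,q_2\}$:
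\[
(q_1+\A_1x^{m-1})\wedge(q_2+\A_2x^{m-1})=0 .
\]
Their aim was unique solvability. They defined tensor sets of type strong $VP$, and showed that such sets have even order and admit at most one solution. These criteria leave open whether the unique solution can be found efficiently.

The NP-hardness results for tensors in \cite{HL} do not answer this question, because here a solution always exists. The relevant class is PromiseUEOPL, introduced by Fearnley, Gordon, Mehta and Savani \cite{FGMS} for problems solved by following a single line along which a potential increases. They showed that it contains the P-LCP and the problem of finding the sink of a unique sink orientation, and they conjectured that the P-LCP is hard \cite[Conjecture 3]{FGMS}. The complete problem that they found is specified by Boolean circuits. Recently Ghosh, Goldberg and Hollender \cite{GGH} proved hardness for bimatrix games with a unique equilibrium. There uniqueness is promised for one instance only, whereas the GUS-property and type strong $VP$ concern all constant terms at once.

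In this paper the input is just a list of tensor entries, and we obtain two results.
\begin{enumerate}
\item[(1)] For every even $m\ge4$, solving the VTCP for a strong $VP$ set with a given condition number is PromiseUEOPL-complete (Theorem \ref{th:complete}). This covers every nonlinear order in which strong $VP$ sets exist.
\item[(2)] For every $m\ge4$, solving the TCP for a tensor with the GUS-property is PromiseUEOPL-hard (Theorem \ref{th:tcp}). For $m=2$ the same statement would be the conjecture above, in its promise form.
\end{enumerate}

The difficulty is the following. To simulate a circuit, one adds a variable and an equation for each gate. Changing the constant terms then puts an arbitrary error into every gate, and uniqueness must survive all these errors. Homogeneity also forces us to control the map at infinity. We deal with both by a cubic ``switch'', which turns the simulation off when an error is present or a variable is large. The recursion with checkpoints in Lemma \ref{le:H} is a smooth form of the one in the hardness proof of \cite{FGMS}. The use of widely separated diagonal weights, for matrices with positive leading principal minors, goes back to Fisher and Fuller \cite{FF}. The reduction of Bass, Connell and Wright \cite{BCW} also produces cubic maps by adding variables, but it starts from a polynomial written out in monomials, and its output is degenerate at infinity.

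The paper is arranged as follows. Section 2 collects notation and known results. Section 3 introduces regular tensor sets. Section 4 constructs the cubic map. Section 5 proves the main theorems, and Section 6 gives the conclusions.

\section{Preliminaries}

We write $R^{[m,n]}$ for the real tensors of order $m$ and dimension $n$, and
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
Every polynomial map of $R^n$ that is homogeneous of degree $m-1$ has this form. The minimum $x\wedge y$, product $x\circ y$, power $x^{[k]}$ and positive part $x_+$ are taken componentwise. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and spectral norms, $\e$ is the first unit vector, and $\one$ is the vector of ones.

Following \cite{LW}, $\tilde\A$ is of \emph{type strong $VP$} if
\[
\max_i\,(\A_1x^{m-1}-\A_1y^{m-1})_i(\A_2x^{m-1}-\A_2y^{m-1})_i>0\qquad\text{for all }x\ne y .
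\]

\begin{lemma}\label{le:known}
\begin{enumerate}
\item[(i)] {\rm(Hadamard; Pourciau \cite{Pou})} A locally Lipschitz map $R^n\to R^n$ is a homeomorphism if all matrices in its Clarke generalized Jacobians are invertible, with uniformly bounded inverses.
\item[(ii)] {\rm\cite{MR}} Let $f:R^n\to R^n$ be $C^1$, and let all principal minors of $f'$ be nonnegative everywhere. For $x\ne y$ there is $i$ with $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$.
\item[(iii)] {\rm\cite{BHW}} If $\max_i(x_i-y_i)(\A x^{m-1}-\A y^{m-1})_i>0$ for all $x\ne y$, then $\A$ has the GUS-property.
\end{enumerate}
\end{lemma}

The order $m$ is fixed, and all input numbers are rationals written in binary. A reduction consists of two polynomial-time maps. The first sends instances satisfying the promise to instances satisfying the promise, and the second translates answers back. A quantity is called \emph{moderate} if it is at most $2^{P(\ell)}$, where $\ell$ is the input length and $P$ is a fixed polynomial.

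The class PromiseUEOPL \cite{FGMS} is defined by reduction to the following problem. Circuits give a successor, a predecessor and a potential for each bit string. It is promised that the non-isolated strings form one line, which starts at the zero string with potential $0$, and that the potential strictly increases along it. The task is to find the last vertex. We use a normalized version.

\begin{definition}
An instance of {\sc Line} consists of integers $r\le d$, a string $\Gamma(0)\in\{0,1\}^d$ and Boolean circuits $\Next$ and $\Ver$. It is promised that $\Ver$ accepts exactly $2^r$ strings $\Gamma(0),\dots,\Gamma(2^r-1)$, that the first $r$ bits of $\Gamma(t)$ are the binary digits of $t$, and that $\Next(\Gamma(t))=\Gamma(t+1)$ for $t<2^r-1$. The answer is $\Gamma(2^r-1)$.
\end{definition}

\begin{lemma}\label{le:line}
{\sc Line} is PromiseUEOPL-complete.
\end{lemma}
\begin{proof}
{\sc Line} is the problem {\sc Sink-of-Verifiable-Line} with its length padded to a power of two, and that problem lies in PromiseUEOPL \cite{BPR,HY,FGMS}. Conversely, take a line with potentials below $2^r$. Let $\Gamma(t)=(t,v)$, where $v$ is the last vertex of potential at most $t$. The given circuits recognize vertices and the end of the line. Hence $\Gamma(t)$ can be verified and advanced by looking at $v$ and its successor.
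\end{proof}

\section{Sets of tensors with regular structure}

In this section $n\ge3$. As in \cite[Lemma 4.6]{LW}, we consider the row combinations
\[
G_D(x)=D\A_1x^{m-1}+(I-D)\A_2x^{m-1},\qquad D\text{ diagonal},\quad 0\le D\le I .
\]

\begin{definition}
Let $\kappa\ge1$. The set $\tilde\A$ is \emph{$\kappa$-regular} if $|G_D'(x)v|\ge\kappa^{-1}|x|^{m-2}|v|$ for all $D$, $x$ and $v$. It is \emph{regular} if this holds for some $\kappa$.
\end{definition}

\begin{proposition}\label{pr:int}
The regular sets form exactly the interior of the class of strong $VP$ sets.
\end{proposition}
\begin{proof}
For vectors $u,v$, we have $u_iv_i\le0$ for all $i$ if and only if $Du+(I-D)v=0$ for some $D$. So type strong $VP$ means that every $G_D$ is injective.

Let $\tilde\A$ be regular. Euler's identity gives $|G_D(x)|\ge|x|^{m-1}/(m\kappa)$. Thus $G_D$ is a proper local diffeomorphism of $R^n\setminus\{0\}$, hence a covering map. This space is simply connected, so $G_D$ is bijective (compare \cite{RS}). Regularity is an open condition by compactness.

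Conversely, let $\tilde\A$ be of type strong $VP$, and let $G_D'(x_0)$ be singular for some $x_0\ne0$. Since $G_D$ is an open map, Sard's theorem gives $x_1$ with $\det G_D'(x_1)\ne0$. Add $(x_0^Tx)^{m-2}Bx$ to both maps, with $B$ a small matrix. This changes $G_D'(x_0)$ by any prescribed small matrix. So we can give the determinant opposite signs at $x_0$ and $x_1$, which is impossible for an injective map.
\end{proof}

\begin{proposition}\label{pr:holder}
Let $\tilde\A$ be $\kappa$-regular, and let $M\ge1$ satisfy $|G_D(x)|\le M|x|^{m-1}$ for all $D$ and $x$. Let $\smin:R^2\to R$ be either the minimum, or a $C^1$ function whose two partial derivatives are nonnegative with sum $1$. Put
\[
\Phi_i(x)=\smin\big((q_1+\A_1x^{m-1})_i,(q_2+\A_2x^{m-1})_i\big).
\]
Then $\Phi$ is a homeomorphism of $R^n$, and
\begin{equation}\label{eq:holder}
|x-y|\le2m\kappa M\,|\Phi(x)-\Phi(y)|^{1/(m-1)} .
\end{equation}
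In particular, the VTCP$(\tilde\A,\tilde q)$ has exactly one solution for every $\tilde q$.
\end{proposition}
\begin{proof}
By the mean value theorem in each row, $\Phi(x)-\Phi(y)=G_D(x)-G_D(y)$ for some $D$. For $u\ne0$ we have $\|(G_D^{-1})'(u)\|\le\kappa M|u|^{1/(m-1)-1}$. Integrating along the segment from $G_D(x)$ to $G_D(y)$ gives \eqref{eq:holder}. Hence $\Phi$ is injective with closed image. The image is also open, by invariance of domain.
\end{proof}

\begin{remark}
We do not use the existence theorem \cite[Theorem 4.4]{LW}, which needs a further hypothesis. For $n=1$, $m=4$, $\A_1=-1$ and $\A_2=1$ its assumptions hold, but $(-1-x^3)\wedge(-1+x^3)$ never vanishes.
\end{remark}

\begin{definition}
An instance of {\sc Regular-VTCP}$(m)$ consists of $\tilde\A$ with $\A_1,\A_2\in R^{[m,n]}$ and $n\ge3$, of $\tilde q$, and of numbers $\kappa\ge1$ and $\epsilon_0>0$. It is promised that $\tilde\A$ is $\kappa$-regular. An answer is any rational point within $\epsilon_0$ of the solution.
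\end{definition}

By \eqref{eq:holder}, it is equivalent to ask for a point with a prescribed small residual.

\begin{example}
Let $B$ be a rational $P$-matrix and let $m$ be even. Put $\A_1x^{m-1}=|x|^{m-2}x$ and $\A_2x^{m-1}=|x|^{m-2}Bx$. The determinant of $D+(I-D)B$ is a convex combination of principal minors of $B$, so $\tilde\A$ is $\kappa$-regular with moderate $\kappa$. For $q_1=0$, the substitution $y=|x|^{m-2}x$ turns the VTCP into the P-LCP.
\end{example}

\section{A cubic map with special structure}

Fix an instance of {\sc Line} and put $\nu=rd$. We first encode it in a smooth map of $R^\nu$. We then approximate this map by a network of cubic equations. Finally, we feed the output of the network back to its input through two switches.

\subsection{A smooth map with unit leading minors}

Let $\varphi:R\to[0,1]$ be a smooth function with $\varphi(u)=1$ for $|u|\le1/36$ and $\varphi(u)=0$ for $|u|\ge1$. It will be chosen in Lemma \ref{le:net}. For $v\in R^d$ and integers $a\ge-r$, put $\varphi_a(v)=\prod_i\varphi(36^{a+r+2}v_i)$. These functions are nested:
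\begin{equation}\label{eq:nest}
\text{if }a<a'\text{ and }\varphi_{a'}(v)\ne0,\text{ then }\varphi_a(v)=1 .
\end{equation}
Write $t=\sum_{l=1}^rt_l2^{l-1}$ in binary, and let $t^{[l]}=2^{l-1}+\sum_{i>l}t_i2^{i-1}$. Write $b=(b_1,\dots,b_r)\in R^\nu$ with $b_j\in R^d$. For $1\le j\le r$ and $t$ with $t_1=\dots=t_j=0$, define
\begin{equation}\label{eq:s}
s_j(t,b)=\prod_{l>j}\Big\{t_l\,\varphi_j\big(b_l-\Gamma(t^{[l]})\big)+(1-t_l)\Big(1-\varphi_{-j}\big(b_l-\Gamma(t^{[l]})\big)\Big)\Big\}.
\end{equation}
Put $\gamma_j(b)=\sum_ts_j(t,b)\Gamma(t^{[j]})$, the sum being over these $t$. Define $H(b)=(y_1,\dots,y_r)$ recursively by
\begin{equation}\label{eq:H}
y_j=b_j-\gamma_j(b)\prod_{i<j}\varphi_{r+j}(y_i).
\end{equation}
Informally, the higher blocks select a checkpoint $\gamma_j$ for block $j$, and it is revealed only when the lower blocks are solved.

\begin{lemma}\label{le:H}
\begin{enumerate}
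\item[(i)] All leading principal minors of $H'(b)$ equal $1$.
\item[(ii)] If $|H(b)|_\infty\le36^{-3r-3}$, then $b_1=y_1+\Gamma(2^r-1)$.
\item[(iii)] One can construct in polynomial time a circuit that computes $b-H(b)$. Each gate either applies $\varphi$ to an affine form in $b$ and earlier gates, or multiplies two affine forms in earlier gates whose values lie in $[0,1]$. The outputs are affine forms in the gates. The wiring and the coefficients do not depend on $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\gamma_j$ depends only on $b_{j+1},\dots,b_r$. Differentiating \eqref{eq:H} gives $H'=(I+V)^{-1}(I-U)$, with $V$ strictly lower and $U$ strictly upper triangular.

(ii) By \eqref{eq:nest}, at most one $s_j(t,b)$ is nonzero for given $j$ and $b$: look at the highest digit where two values of $t$ differ. Under the hypothesis, all products in \eqref{eq:H} equal $1$. Downward induction on $j$ gives $s_j(2^r-2^j,b)=1$ and $b_j=y_j+\Gamma(2^r-2^{j-1})$.

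(iii) Extend Boolean circuits to inputs in $[0,1]$ by using $uv$ for AND and $1-u$ for NOT. Put $\rd(v)_i=\varphi(36(v_i-1))$. If $v$ is within $36^{-2}$ of a Boolean vector in every coordinate, then $\rd(v)$ is that vector. For $\tau\in[0,1]^r$, let $\hat\varphi_a(\tau,v)$ be the product of three terms: $\Ver(\rd v)$, the extended test that $\rd v$ begins with $\tau$, and
\[
\prod_i\big(\varphi(36^{a+r+2}v_i)+\varphi(36^{a+r+2}(v_i-1))\big).
\]
For Boolean $\tau$, identified with an integer, $\hat\varphi_a(\tau,v)=\varphi_a(v-\Gamma(\tau))$.

Compute $\tau_l=\hat\varphi_0(\tau^{[l]},b_l)$ for $l=r,\dots,1$, where $\tau^{[l]}$ has digits $\tau_i$ for $i>l$, digit $1$ in place $l$, and zeros below. Let $\hat s_j$ be the product \eqref{eq:s} computed with $\tau$ and $\hat\varphi$. If $s_j(t,b)\ne0$, then \eqref{eq:nest} and downward induction give $\tau_l=t_l$ for all $l>j$. If some $\tau_l$ with $l>j$ is not Boolean, take the highest one. There $0<\varphi_0<1$, so $\varphi_j=0$, $\varphi_{-j}=1$ and $\hat s_j=0$. It follows that $\hat s_j=\sum_ts_j(t,b)$.

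Put $v_r=\Gamma(0)$ and $v_{l-1}=\tau_l\rd(b_l)+(1-\tau_l)v_l$. If $\tau$ is Boolean, then $v_0=\Gamma(\tau)$. Define
\[
\hat\gamma_j=\hat s_j\big\{\omega_j\rd(b_j)+(1-\omega_j)\Next(v_0)\big\},\qquad\omega_j=\hat\varphi_{-j}(\tau^{[j]},b_j).
\]
We claim that $\hat\gamma_j=\gamma_j$ whenever $\prod_{i<j}\varphi_{r+j}(y_i)\ne0$. Then \eqref{eq:H} can be evaluated with $\hat\gamma_j$, and (iii) follows.

We may assume $s_j(t,b)\ne0$ for some $t$, as otherwise both sides vanish. If $\omega_j\ne0$, then $\rd(b_j)=\Gamma(t^{[j]})$. It remains to show that $\Next(v_0)=\Gamma(t^{[j]})$ when $\omega_j\ne1$. In that case $\varphi_a(b_j-\Gamma(t^{[j]}))=0$ for all $a>-j$, and so $\tau_j=0$. We show by downward induction on $i<j$ that
\[
b_i=y_i+\Gamma(t+2^{j-1}-2^{i-1}),\qquad\tau_i=1 .
\]
Every factor of $s_i(t+2^{j-1}-2^i,b)$ equals $1$. For $l>j$ this follows from $s_j(t,b)\ne0$ and \eqref{eq:nest}. For $l=j$ it was just observed. For $i<l<j$ the factor is $\varphi_i(y_l)=1$, by the induction hypothesis and \eqref{eq:nest}. Also $\varphi_{r+i}(y_l)=1$ for $l<i$. So \eqref{eq:H} gives the formula for $b_i$, and $\tau_i=\varphi_0(y_i)=1$. Hence $\tau=t^{[j]}-1$, which proves the claim.
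\end{proof}

\subsection{A network of cubic equations}

From now on, subscripts of $b$ refer to its $\nu$ coordinates. A \emph{staircase matrix} is a matrix $\diag(1,\dots,1,\theta,0,\dots,0)$ with $0\le\theta\le1$. A product of staircase matrices is again one.

\begin{lemma}\label{le:net}
One can compute in polynomial time rational matrices $A,B,C$, rational vectors $a,a'$ and an integer $L\ge p+\nu$, where $A$ is $p\times p$ and strictly lower triangular, with the following properties. For $b\in R^\nu$ and $x\in R^p$ put
\[
E(b,x)=x+x^{[3]}-Ax-Bb-a,\qquad J(x)=C\big(I+3\diag(x^{[2]})-A\big)^{-1}B .
\]
\begin{enumerate}
\item[(i)] The norms of $A,B,C,a,a'$, and of $(\Delta-A)^{-1}$ for all diagonal $\Delta\ge I$, are at most $L$.
\item[(ii)] If $|E(b,x)|\le1/L$, then $\|(I-\Theta J(x))^{-1}\|\le L$ for every staircase matrix $\Theta$.
\item[(iii)] If $|E(b,x)|\le1/L$ and $|b-Cx-a'|\le1/L$, then each of the first $d$ coordinates of $b$ is within $1/8$ of the corresponding bit of $\Gamma(2^r-1)$.
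\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be the inverse function of $u+u^3$. Its first three derivatives are bounded, and $g'$ is even and decreasing in $|u|$. We have $g(2)=1$, $g'(2)=1/4$, $g''(2)=-3/32$ and $g'(10)=1/13$. Therefore
\[
\sigma(u)=\tfrac12\big(g(12u+2)-g(12u-2)\big)
\]
takes values in $(0,1]$, is at least $5/6$ for $|u|\le1/36$, and is at most $1/6$ for $|u|\ge1$.

Let $\psi_k$ be the $k$th iterate of $3s^2-2s^3$ on $[0,1]$. Then $\psi_k(1-s)=1-\psi_k(s)$. On $[0,1/4]$ we have $3\psi_k\le(3/4)^{2^k}$ and $\psi_k'\le2^{k}(3/4)^{2^{k-1}}$. Modify $\psi_k$ on $[0,1/4]$ and $[3/4,1]$ by a fixed smooth cutoff, to get $\bar\psi_k:[0,1]\to[0,1]$ equal to $0$ on $[0,1/6]$ and to $1$ on $[5/6,1]$. Take $\varphi=\bar\psi_k\circ\sigma$. Its $C^2$ norm is $2^{O(k)}$, and its $C^1$ distance from $\psi_k\circ\sigma$ on all of $R$ is at most $2^{O(k)}(3/4)^{2^{k-1}}$. Let $k$ be the input length plus a large constant.

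By Lemma \ref{le:H}(iii), $\|H'\|$ has a moderate bound on $R^\nu$. By Lemma \ref{le:H}(i), for a staircase matrix $\Theta$,
\[
\det\big(I-\Theta(I-H')\big)=\theta\cdot1+(1-\theta)\cdot1=1 .
\]
So the inverse of $I-\Theta(I-H')$ also has a moderate bound $L_0$.

We use the following consequence of the chain rule, proved by induction over the gates. Suppose that a circuit of polynomial size has moderate coefficients, and that its gates have moderate first and second derivatives within distance $1$ of their arguments. If every gate is changed by a sufficiently small $\vartheta$ in the $C^1$ norm there, then the outputs change by a moderate multiple of $\vartheta$ in the $C^1$ norm on $R^\nu$.

First replace $\varphi$ by $\psi_k\circ\sigma$. The resulting error is doubly exponentially small. The new circuit consists of gates $g$ and of products of numbers from a fixed bounded interval. Write $4uv=(u+v)^2-(u-v)^2$, and replace each square $u^2$ by
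\[
-\tfrac{64}{3}\,h^{-2}\big(g(2+hu)-1-hu/4\big).
\]
By Taylor's formula the $C^1$ error is $O(h)$ on bounded sets. Now all gates are of the form $x_i=g((Ax+Bb+a)_i)$. Their values $x(b)$ form the unique solution of $E(b,x)=0$, and the output is $Cx(b)+a'$, with derivative $J(x(b))$. For a suitable $h$ with $1/h$ moderate, the output is within $\min\{1/(4L_0),36^{-3r-4}\}$ of $b-H(b)$, both in value and in derivative, on all of $R^\nu$.

Part (i) holds for a moderate $L$, because $A$ is strictly triangular. Next, $E(b,x)=(\Delta-A)(x-x(b))$ for some diagonal $\Delta\ge I$, so $|x-x(b)|$ is at most a moderate multiple of $|E(b,x)|$. Finally, $J=C(I-\Lambda A)^{-1}\Lambda B$ with $\Lambda=\diag(1/(1+3x_i^2))$, so $J$ has a moderate Lipschitz constant. After enlarging $L$, (ii) follows from the bound $L_0$, and (iii) follows from Lemma \ref{le:H}(ii).
\end{proof}

\subsection{Closing the loop}

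In this subsection $O(\cdot)$ hides only fixed polynomials in $L$. Let $Q\ge4$ be a sufficiently large fixed power of $L$, and put
\[
\delta=Q^{-4\nu-1},\qquad K=Q^2,\qquad K'=Q^{6\nu+4},\qquad\varepsilon=Q^{-24\nu-12}.
\]
For $h\in R^p$ let $S(h)=\begin{pmatrix}0&h^T\\-h&0\end{pmatrix}$. A \emph{switch} has an input $u\in R^\nu$, a monitored vector $h\in R^p$, a further vector $w_0$ and a parameter $\mu\ge0$. Its variables are $w_1,\dots,w_\nu\in R^{1+p}$, and its equations are
\begin{gather*}
\Sigma_k(w;u,h):=(1+\lambda_k)w_k+Q^{2k}S(h)w_k-u_k\e=0,\\
\lambda_k=\delta Q^{2k}\Big(\mu+\sum_{i=0}^kQ^{2i}|w_i|^2\Big),\qquad1\le k\le\nu .
\end{gather*}
Its output is $o\in R^\nu$, where $o_k=\e^Tw_k$.

\begin{lemma}\label{le:switch}
Fix $\mu$ and any point $(w_0,w,u,h)$, not necessarily a solution. Put $s=\mu+|w_0|^2$ and $\vartheta=\min\{1,4/|h|,1/(1+\delta s)\}$. There is a diagonal matrix $\Theta$ with $0\le\Theta\le\vartheta I$, within $5/Q$ of a staircase matrix, such that every variation with $d\Sigma=0$ satisfies
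\[
|do-\Theta\,du|_\infty\le\frac4Q\big(\vartheta|du|+|dw_0|\big)+\frac{2Q^{2\nu}|dh|}{\delta\sqrt{1+s}} .
\]
\end{lemma}
\begin{proof}
Let $\rho_k=1+\lambda_k$ and $M_k=\rho_kI+2\delta Q^{4k}w_kw_k^T+Q^{2k}S(h)$. The symmetric part of $M_k$ lies between $\rho_kI$ and $3\rho_kI$, so $\|M_k^{-1}\|\le1/\rho_k$. If $M_k^Tv=f$, then
\[
Q^{2k}|h|\,|\e^Tv|\le|Q^{2k}S(h)v|\le|f|+3\rho_k|v|\le4|f| .
\]
Hence $|M_k^{-1}\e|\le\min\{1/\rho_k,\,4/(Q^{2k}|h|)\}\le\vartheta$.

Put $\theta_k=\e^TM_k^{-1}\e\in[0,\vartheta]$, $\Theta=\diag(\theta_k)$ and $\omega_k=\lambda_k+Q^{2k}|h|$. Then $\theta_k\omega_k\le5$ and $1-\theta_k\le\|M_k-I\|\le3\omega_k$. Since $\omega_{k+1}\ge Q^2\omega_k$, at most one $\omega_k$ lies in $(1/Q,Q)$. So $\Theta$ is within $5/Q$ of a staircase matrix.

The equation $d\Sigma_k=0$ reads
\[
M_k\,dw_k=\e\,du_k-Q^{2k}S(dh)w_k-2\delta Q^{2k}w_k\sum_{i<k}Q^{2i}w_i^Tdw_i .
\]
Here $2\delta Q^{2k+2i}|w_k||w_i|\le Q^{i-k}\rho_k$ and $\rho_k\ge\delta|w_k|\sqrt{1+s}$. Let $\alpha=Q^{2\nu}|dh|/(\delta\sqrt{1+s})$ and $\beta=\max_{0\le k\le\nu}|dw_k|$. We obtain
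\[
|dw_k-M_k^{-1}\e\,du_k|\le\alpha+2\beta/Q .
\]
It follows that $\beta\le2(|dw_0|+\vartheta|du|+\alpha)$. Substituting this bound gives the result.
\end{proof}

Now let $X=(x,z,w,w')\in R^N$, where $x,z\in R^p$ and $w,w'$ are the variables of two switches. Both switches use $w_0=(x,z)$ and the same $\mu$. Let $o$ be the output of $w$, and let $b=\Pi X$ be the output of $w'$. Define the quadratic maps
\[
c=z-x^{[2]},\qquad\tilde E=x+x\circ z-Ax-Bb-a=E(b,x)+x\circ c ,
\]
and put
\begin{equation}\label{eq:F}
F_\mu(X)=\begin{pmatrix}
E(b,x)+\varepsilon\mu x\\
c+\varepsilon(x^{[2]}+z^{[2]})\circ z+\varepsilon\mu z\\
\Sigma(w;\,Cx+a',\,K\tilde E)\\
\Sigma(w';\,o,\,K'c)
\end{pmatrix}.
\end{equation}
The first switch monitors the errors in the network. It uses $\tilde E$ instead of $E$ so that the degree remains three. The second switch monitors the error $c$ made by this substitution.

Write $F_\mu(X)=T(X,\Pi X)$, where $T(X,b)$ treats the $b$ in $E$ and $\tilde E$ as an independent variable. Order the blocks $X_j$ of $X$ as
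\[
x_1,\dots,x_p,\quad z_1,\dots,z_p,\quad w_1,\dots,w_\nu,\quad w_1',\dots,w_\nu'.
\]
The partial derivative $T_X$ is block lower triangular, and its diagonal blocks have positive definite symmetric parts. Put $Z=T_X^{-1}T_b$.

\begin{lemma}\label{le:loop}
For all $X$ and all $\mu\ge0$, $\|(I+\Pi Z)^{-1}\|\le2L$.
\end{lemma}
\begin{proof}
Take a unit vector $db$ and let $dX=-Z\,db$, so that $dT=0$. Write $\xi=dx$, $\zeta=dz$ and $s=\mu+|x|^2+|z|^2$. The first row of \eqref{eq:F} gives
\begin{equation}\label{eq:xi}
\xi=\big(I+3\diag(x^{[2]})+\varepsilon\mu I-A\big)^{-1}B\,db .
\end{equation}
Thus $\xi=O(1)$. Reading the same equation row by row gives $(1+x_i^2+\varepsilon\mu)\xi_i=O(1)$.

Let $\beta_i=\varepsilon(x_i^2+3z_i^2+\mu)\le3\varepsilon s$. The second row of \eqref{eq:F} gives
\[
\zeta_i=\frac{2x_i-2\varepsilon x_iz_i}{1+\beta_i}\,\xi_i,\qquad
dc_i=-\frac{2\beta_ix_i+2\varepsilon x_iz_i}{1+\beta_i}\,\xi_i .
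\]
Since $|2\varepsilon x_iz_i|\le\beta_i$, we get $\zeta=O(1)$ and
\[
(1+|x_i|)\,dc_i=O(\min\{1,\varepsilon s\})=O(\sqrt{\varepsilon s}).
\]
Also $dE=-\varepsilon\mu\xi=O(\min\{1,\varepsilon s\})$. Therefore
\[
d\tilde E=dE+c\circ\xi+x\circ dc=O(|c|+\sqrt{\varepsilon s}).
\]

Let $\Theta_1,\vartheta_1$ and $\Theta_2,\vartheta_2$ be given by Lemma \ref{le:switch} for the two switches. The parameters satisfy $Q^{2\nu}K/\delta=K'/Q$ and $Q^{2\nu}K'\sqrt\varepsilon/\delta=1/Q$. So the lemma yields
\[
do=\Theta_1C\xi+O\Big(\frac{1+K'|c|}{Q}\Big),\qquad
\Pi\,dX=\Theta_2\,do+O\Big(\frac{1+\vartheta_2|do|}{Q}\Big).
\]
Because $\|\Theta_2\|\le\vartheta_2$ and $\vartheta_2(1+K'|c|)\le5$, these combine to
\begin{equation}\label{eq:loop}
-\Pi Z\,db=\Theta_2\Theta_1C\xi+O(1/Q).
\end{equation}

We distinguish two cases.
\begin{enumerate}
\item[(1)] If $\min\{\vartheta_1,\vartheta_2\}\le1/Q$, then $\Pi Z=O(1/Q)$ and the result follows.
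\item[(2)] Otherwise $K|\tilde E|\le4Q$, $K'|c|\le4Q$ and $\delta s\le Q$. Then $|x|\le Q^{2\nu+1}$, $\varepsilon\mu\le1/Q$, and $|E|\le|\tilde E|+|x||c|\le8/Q\le1/L$. By \eqref{eq:xi} and \eqref{eq:loop}, $-\Pi Z=\Theta J(x)+O(1/Q)$ for a staircase matrix $\Theta$. Lemma \ref{le:net}(ii) gives the result.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{th:cubic}
From an instance of {\sc Line} one can compute in polynomial time a rational polynomial map $F:R^N\to R^N$ of degree three, and positive integers $\kappa$ and $R_0$, such that:
\begin{enumerate}
\item[(a)] $\|F'(X)^{-1}\|\le\kappa/(1+|X|^2)$ for all $X$;
\item[(b)] $\|(F'(X)+\Delta)^{-1}\|\le\kappa/(1+|X|^2)$ for all diagonal $\Delta\ge0$, whenever $|X|\ge R_0$;
\item[(c)] $F$ has a unique zero $X^*$. It satisfies $|X^*|\le R_0-1$, and $d$ specified coordinates of $X^*$ are within $1/8$ of the bits of $\Gamma(2^r-1)$.
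\end{enumerate}
\end{theorem}
\begin{proof}
We take $F(X)=F_{\eta|X|^2}(X)$, with $0<\eta\le1$ chosen below. This map is cubic. The numbers $L_1,\dots,L_4$ below are moderate integers, independent of $X$, $\mu$, $\Delta$ and $\eta$.

Give each block $X_j$ a weight $\pi_j\ge1+|X_j|^2$ as follows: $1+x_i^2$ for $x_i$; $1+x_i^2+z_i^2$ for $z_i$; $1+|x|^2+|z|^2+\sum_{i=1}^k|w_i|^2$ for $w_k$; and likewise for $w_k'$. Inspection of \eqref{eq:F} shows three facts about block row $j$. The diagonal block of $T_X$ has symmetric part at least $(\pi_j+\mu)I/L_1$. The other blocks of $T_X$ have norm at most $L_1\pi_j$. The block of $T_b$ has norm at most $L_1\sqrt{\pi_j}$.

For diagonal $\Delta\ge0$, factor the block diagonal of $T_X+\Delta$ out on the left. What remains is unit block triangular, with blocks of norm at most $L_1^2$, so its inverse is moderate. Hence
\begin{equation}\label{eq:weighted}
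|(T_X+\Delta)^{-1}f|\le L_2\sum_j\frac{|f_j|}{\pi_j+\mu}.
\end{equation}
In particular, $Z_\Delta=(T_X+\Delta)^{-1}T_b$ has norm at most $L_3/\sqrt{1+\mu}$. We have
\[
F_\mu'+\Delta=(T_X+\Delta)(I+Z_\Delta\Pi),\qquad
(I+Z_\Delta\Pi)^{-1}=I-Z_\Delta(I+\Pi Z_\Delta)^{-1}\Pi .
\]
Suppose that $\Delta=0$ or $\mu\ge4L_3^2$. Then $\|(I+\Pi Z_\Delta)^{-1}\|\le2L$, by Lemma \ref{le:loop} in the first case and by $\|Z_\Delta\|\le1/2$ in the second. So \eqref{eq:weighted} holds for $F_\mu'+\Delta$ too, with a constant $L_4$.

Now $F_\mu=F_0+\mu\Omega X$, where $\Omega$ is diagonal with entries in $(0,1]$. At $\mu=\eta|X|^2$ we thus have $F'=F_\mu'+2\eta\Omega XX^T$, and for $X\ne0$,
\[
\big\|(F_\mu'+\Delta)^{-1}\,2\eta\Omega XX^T\big\|\le L_4\sum_j\frac{2\eta|X||X_j|}{|X_j|^2+\eta|X|^2}\le NL_4\sqrt\eta .
\]
Choose $\eta=(2NL_4)^{-2}$. Then $\|(F'+\Delta)^{-1}\|\le2NL_4/(1+\eta|X|^2)$. This proves (a) and (b), with $\kappa=2NL_4/\eta$ and any $R_0\ge2L_3/\sqrt\eta$.

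By (a) and Lemma \ref{le:known}(i), $F$ has a unique zero. At this zero, the inner product of a switch equation with $w_k$ gives $|w_k|\le|u_k|$. So $|w|$, $|w'|$ and $|b|$ are at most $|Cx+a'|$. The first row of \eqref{eq:F} now gives $|x|_\infty^3=O(1+|x|_\infty)$, and the second gives $|z_i|\le x_i^2$. Hence $X^*=O(1)$ and $\mu=O(1)$. The same two rows show that $E$, $c$ and $\tilde E$ are $O(\varepsilon)$. In both switches, $\lambda_k$ and $Q^{2k}|h|$ are therefore $O(1/Q)$. It follows that $b=Cx+a'+O(1/Q)$. Lemma \ref{le:net}(iii) proves (c), after enlarging $R_0$ if necessary.
\end{proof}

\section{Complexity of the solution of the VTCP}

We first turn Theorem \ref{th:cubic} into a lower bound for the VTCP. We then prove the matching upper bound, and finally treat the TCP.

\begin{lemma}\label{le:hard}
For even $m\ge4$, {\sc Line} reduces to {\sc Regular-VTCP}$(m)$. One may require that $\A_1=\A_2$, that $q_1=q_2$, and that all tensor entries are positive.
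\end{lemma}
\begin{proof}
Let $\hat F(t,X)=t^3F(X/t)$, a homogeneous cubic map. By Theorem \ref{th:cubic}(a) and continuity, $\|\hat F_X^{-1}\|\le\kappa/(t^2+|X|^2)$ away from the origin. So $|\hat F_X^{-1}\hat F_t|\le M$ for a moderate integer $M$. With $Y=(t,X)$ and $\omega=M^{-2}$, put
\[
G(Y)=\big(t^3+\omega t|X|^2,\ \hat F(t,X)\big).
\]
The Schur complement of $\hat F_X$ in $G'$ is at least
\[
3t^2+\omega|X|^2-2\omega M|t||X|\ge t^2+\tfrac12\omega|X|^2 .
\]
Block inversion shows that $|Y|^2\|G'(Y)^{-1}\|$ has a moderate bound. Let $G_m(Y)=|Y|^{m-4}G(Y)$. By Euler's identity,
\[
G_m'(Y)=|Y|^{m-4}G'(Y)\Big(I+\frac{m-4}{3}\,\frac{YY^T}{|Y|^2}\Big).
\]
So two copies of the tensor of $G_m$ form a regular set with a moderate constant.

For $q_1=q_2=-\e$, the VTCP is the equation $G_m(Y)=\e$. Its solution is $t(1,X^*)$ with $(1+R_0^2)^{-1/2}\le t\le1$. An approximation with a suitable moderate $1/\epsilon_0$ gives $X^*$ to within $1/8$, and rounding gives $\Gamma(2^r-1)$.

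To make the entries positive, choose an invertible rational matrix $P$ with $PG_m(\one)=\one$, and let $U=\one\one^T+\omega'I$. Take the tensor of $x\mapsto PG_m(Ux)$ that is symmetric in its last $m-1$ indices. Its entries are polynomials in $\omega'$, all equal to $1$ at $\omega'=0$. They are therefore positive for some $\omega'>0$ with $1/\omega'$ moderate. Use this tensor with $q_1=q_2=-P\e$. The numbers $\kappa$ and $\epsilon_0$ change only by moderate factors.
\end{proof}

The next proof follows a piecewise linear homotopy path, in the tradition of \cite{ES}. The point is to obtain one exactly verifiable vertex for each time step.

\begin{lemma}\label{le:member}
{\sc Regular-VTCP}$(m)$ reduces to {\sc Line}.
\end{lemma}
\begin{proof}
For $\varrho>0$, define $\smin(u,v)$ by replacing $|u-v|$ in $\frac12(u+v-|u-v|)$ with $((u-v)^2+\varrho^2)/(2\varrho)$ when $|u-v|\le\varrho$. This function is $C^1$ and differs from the minimum by at most $\varrho$. Let $\Phi$ be the corresponding map of Proposition \ref{pr:holder}. Each $\Phi'(x)$ equals some $G_D'(x)$. By \eqref{eq:holder} for the minimum, we can choose $\varrho$, with $1/\varrho$ moderate, such that every rational $x$ with $|\Phi(x)|\le2\varrho$ is an answer.

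The derivative of $\Phi$ may be singular at $0$, so we choose a path that avoids $\Phi(0)$. Let $y_0=\Phi(\e)$. Let $y_1$ be one of $\pm\varrho\e$ at distance at least $\varrho$ from $\Phi(0)$. As $n\ge3$, there is a rational $v$ with $|v|_\infty=1$ that is orthogonal to $y_0-\Phi(0)$ and $y_1-\Phi(0)$. Let $y(s)$, $0\le s\le1$, run linearly from $y_0$ to $\Phi(0)+v$ and then to $y_1$. Put $x(s)=\Phi^{-1}(y(s))$.

By \eqref{eq:holder}, $|x(s)|\le M-1$ for a moderate integer $M$, and $1/|y(s)-\Phi(0)|$ is moderate. Hence $1/|x(s)|$ is moderate too. By regularity there is a moderate integer $\Lambda$ with the following properties:
\begin{itemize}
\item $\Phi$ and $\Phi'$ are $\Lambda$-Lipschitz on the box $[-M,M]^n$;
\item $\|(\Phi')^{-1}\|\le\Lambda$ within distance $1/\Lambda$ of the path $x(s)$;
\item the path $x(s)$ is $\Lambda$-Lipschitz.
\end{itemize}
Put $\rho=1/(8\Lambda^2)$.

Let $\tilde\Phi$ be the piecewise linear interpolant of $\Phi$ on the standard (Kuhn) triangulation of the box with mesh $h$, where $1/h$ is an integer. It can be evaluated exactly in polynomial time. On each simplex, the columns of $\tilde\Phi'$ are difference quotients of $\Phi$ along edges. So $|\tilde\Phi-\Phi|$ and $\|\tilde\Phi'-\Phi'\|$ are at most $n\Lambda h$. Choose $1/h$ moderate and so large that $n\Lambda^2h\le\rho/4$, that $n\Lambda h\le\varrho$, and that $|\Phi(x)-\Phi(x')|\le n\Lambda h$ implies $|x-x'|\le\rho/2$. The last condition can be met by \eqref{eq:holder}.

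For any $u$ in the ball of radius $\rho$ about $x(s)$, the map
\begin{equation}\label{eq:chord}
x\mapsto x-\Phi'(u)^{-1}\big(\tilde\Phi(x)-y(s)\big)
\end{equation}
is $\frac12$-Lipschitz on this ball and moves its centre by at most $\rho/4$. So it has a unique fixed point $\tilde x(s)$ in the ball. By the choice of $h$, every solution of $\tilde\Phi(x)=y(s)$ in the box lies within $\rho/2$ of $x(s)$. Thus $\tilde x(s)$ is the only such solution.

Take $r$ minimal with $2^r-1\ge2\Lambda/\rho$, and let $s_t=t/(2^r-1)$. The point $\tilde x(s_t)$ solves a nonsingular linear system of polynomial bit length, given by a simplex containing it. So it is rational, with a known polynomial bound on its length. Let $\Gamma(t)$ consist of $t$ and $\tilde x(s_t)$, written in lowest terms in a fixed format.

We have $\tilde x(0)=\e$, because $\e$ is a grid point. The circuit $\Ver$ checks the format, membership in the box, and the equation $\tilde\Phi(x)=y(s_t)$. The point $u=\tilde x(s_t)$ lies within $\rho$ of $x(s_{t+1})$. The circuit $\Next$ iterates \eqref{eq:chord} for $s=s_{t+1}$ from $u$, polynomially many times and with polynomial precision. It then recovers $\tilde x(s_{t+1})$ exactly by continued fractions. Finally $|\Phi(\tilde x(1))|\le2\varrho$, so $\Gamma(2^r-1)$ contains an answer.
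\end{proof}

Lemmas \ref{le:line}, \ref{le:hard} and \ref{le:member} give the main result.

\begin{theorem}\label{th:complete}
For every even $m\ge4$, {\sc Regular-VTCP}$(m)$ is PromiseUEOPL-complete. It remains complete when $\A_1=\A_2$ has positive entries and $q_1=q_2$.
\end{theorem}

A tensor with positive entries is an $R$-tensor. So the hard instances satisfy all hypotheses of the unique solvability theorem \cite[Theorem 4.7]{LW}. Also, every regular VTCP reduces to one system $\A x^3=q$ that has a unique real solution for every $q$.

Next we turn to the TCP. The idea is to place the zero of $F$ deep inside the nonnegative orthant, so that part (b) of Theorem \ref{th:cubic} applies on the whole boundary.

\begin{theorem}\label{th:tcp}
Fix any $m\ge4$. The following problem is PromiseUEOPL-hard: given a rational tensor $\A\in R^{[m,n]}$ with the GUS-property, find a point within $1/8$ of the solution of the TCP$(\A,-\e)$.
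\end{theorem}
\begin{proof}
Take $F$, $\kappa$ and $R_0$ from Theorem \ref{th:cubic}, and let $1/\omega=8mN\kappa(2R_0)^{m-1}$. Put
\[
f(Y)=F(Y-R_0\one)+\omega Y^{[m-1]},\qquad
\A(t,Y)^{m-1}=\big(t^{m-1},\ t^{m-1}f(Y/t)\big).
\]
The second map is polynomial and homogeneous of degree $m-1$.

\emph{Step 1: for every $q$, the problem $Y\wedge(f(Y)+q)=0$ has exactly one solution.} As in \cite{MK}, it suffices to show that $\Psi(Y)=f(Y_+)+Y-Y_+$ is bijective. Every matrix in the Clarke generalized Jacobian of $\Psi$ at $Y$ has the form $f'(Y_+)D+I-D$. Here $D$ is diagonal, $0\le D\le I$, and $D_{ii}=1$ when $Y_i>0$. Put $X=Y_+-R_0\one$.
\begin{enumerate}
\item[(1)] If $|X|<R_0$, then $0<Y<2R_0\one$ and $D=I$. The matrix is within $1/(2\kappa)$ of $F'(X)$, so its inverse has norm at most $2\kappa$.
\item[(2)] Let $|X|\ge R_0$, and first let $D$ be invertible. Suppose that $(f'(Y_+)D+I-D)v=h$, and put $u=Dv$. Then $(F'(X)+\Delta)u=h$ for a diagonal $\Delta\ge0$, so $|u|\le\kappa|h|/(1+|X|^2)$. If $v_i\ne u_i$, then $(Y_+)_i=0$ and $v_i-u_i=(h-F'(X)u)_i$. Since $F$ is cubic, $|v|$ is at most a constant times $|h|$, independently of $Y$ and $D$. By continuity, the same bound holds for singular $D$.
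\end{enumerate}
Lemma \ref{le:known}(i) completes this step.

\emph{Step 2: $\A$ has the GUS-property.} The first row of the TCP determines $t\ge0$ uniquely. If $t>0$, the other rows are a rescaling of the problem in Step 1. If $t=0$ and $m\ge5$, they form a TCP for the map $\omega Y^{[m-1]}$, which clearly has exactly one solution.

If $t=0$ and $m=4$, they form a TCP for $F_\infty(Y)+\omega Y^{[3]}$, where $F_\infty$ is the cubic part of $F$. For $|X|\ge R_0$, the determinant of $F'(X)+\Delta$ never vanishes for diagonal $\Delta\ge0$, so it is always positive. Letting some entries of $\Delta$ tend to infinity shows that all principal minors of $F'(X)$ are nonnegative. The same then holds for $F_\infty'(X)=\lim_{s\to\infty}s^{-2}F'(sX)$ at every $X$. Parts (ii) and (iii) of Lemma \ref{le:known} give exactly one solution.

\emph{Step 3: decoding.} For the constant term $-\e$ we have $t=1$. The map $F^{-1}$ is $\kappa$-Lipschitz. By the choice of $\omega$, the map
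\[
X\mapsto F^{-1}\big(-\omega(X+R_0\one)^{[m-1]}\big)
\]
sends the ball $|X-X^*|\le1/8$ into itself. By Brouwer's theorem it has a fixed point $X$. Then $Y=X+R_0\one$ is positive and $f(Y)=0$, so $(1,Y)$ is the solution. From any point within $1/8$ of it we read the bits of $\Gamma(2^r-1)$ with error at most $3/8$, and rounding recovers them.
\end{proof}

Garg, Pandey and Srinivasan \cite{GPS}, building on \cite{BPR}, showed that {\sc Sink-of-Verifiable-Line} has no polynomial-time algorithm if polynomially secure indistinguishability obfuscation and one-way permutations exist. Together with the containments proved in \cite{FGMS}, this gives the following consequence.

\begin{corollary}
A polynomial-time algorithm for the problem of Theorem \ref{th:complete} or of Theorem \ref{th:tcp}, even for $m=4$, would solve the P-LCP and find sinks of unique sink orientations in polynomial time. No such algorithm exists under the above cryptographic assumptions.
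\end{corollary}

\section{Conclusions}

We have shown that unique solvability for all constant terms does not make tensor complementarity problems tractable, unless every problem in PromiseUEOPL is tractable. On the interior of the strong $VP$ class, with the condition number written in binary, the VTCP is complete for this class in every even order $m\ge4$. The TCP with the GUS-property is hard in every order $m\ge4$.

These results concern promise problems, and the condition numbers in the construction are exponentially large. They do not settle the matrix case, the TCP of order three, or the TCP restricted to strong $P$-tensors. For the last of these, one would need a map for which Theorem \ref{th:cubic}(b) holds on all of $R^N$.

\begin{thebibliography}{99}
\bibitem{BHW} X.-L. Bai, Z.-H. Huang, Y. Wang, Global uniqueness and solvability for tensor complementarity problems, J. Optim. Theory Appl. 170 (2016) 72--84.
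\bibitem{BCW} H. Bass, E. Connell, D. Wright, The Jacobian conjecture: reduction of degree and formal expansion of the inverse, Bull. Amer. Math. Soc. 7 (1982) 287--330.
\bibitem{BPR} N. Bitansky, O. Paneth, A. Rosen, On the cryptographic hardness of finding a Nash equilibrium, FOCS 2015.
\bibitem{CPS} R. W. Cottle, J.-S. Pang, R. E. Stone, The Linear Complementarity Problem, Academic Press, 1992.
\bibitem{ES} B. C. Eaves, H. Scarf, The solution of systems of piecewise linear equations, Math. Oper. Res. 1 (1976) 1--27.
\bibitem{FP} F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.
\bibitem{FGMS} J. Fearnley, S. Gordon, R. Mehta, R. Savani, Unique end of potential line, J. Comput. System Sci. 114 (2020) 1--35. Numbering as in arXiv:1811.03841.
\bibitem{FF} M. E. Fisher, A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. 54 (1958) 417--425.
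\bibitem{GPS} S. Garg, O. Pandey, A. Srinivasan, Revisiting the cryptographic hardness of finding a Nash equilibrium, CRYPTO 2016.
\bibitem{GGH} A. Ghosh, P. W. Goldberg, A. Hollender, The complexity of computing a unique Nash equilibrium, arXiv:2612.13114.
\bibitem{GLQX} M. S. Gowda, Z. Luo, L. Qi, N. Xiu, Z-tensors and complementarity problems, arXiv:1510.07933.
\bibitem{HL} C. J. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013), Article 45.
\bibitem{HY} P. Hub\'a\v{c}ek, E. Yogev, Hardness of continuous local search: query complexity and cryptographic lower bounds, SIAM J. Comput. 49 (2020) 1128--1172.
\bibitem{LW} L.-M. Li, S.-L. Wu, Some properties of the solution of the vertical tensor complementarity problem, arXiv:2212.01115.
\bibitem{MK} N. Megiddo, M. Kojima, On the existence and uniqueness of solutions in nonlinear complementarity theory, Math. Programming 12 (1977) 110--130.
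\bibitem{MR} J. Mor\'e, W. Rheinboldt, On P- and S-functions and related classes of $n$-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45--68.
\bibitem{Pou} B. H. Pourciau, Hadamard's theorem for locally Lipschitzian maps, J. Math. Anal. Appl. 85 (1982) 279--285.
\bibitem{RS} M. Ruzhansky, M. Sugimoto, On global inversion of homogeneous maps, arXiv:1305.5930.
\bibitem{SV} S. Sharma, V. Vetrivel, Extended horizontal tensor complementarity problems, arXiv:2504.07925.
\bibitem{SQ} Y. Song, L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, Ann. Appl. Math. 33 (2017) 308--323.
\bibitem{YSP} P. K. Yadav, S. Sharma, K. Palpandi, The horizontal tensor complementarity problem, arXiv:2312.01400.
\end{thebibliography}

\end{document}
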